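# Worst-Case Limits of Continuous Dataset Valuation for Gradient Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of post-training data wants dataset scores that account for redundancy and can be estimated from small previews. The kernel mean matching (KMM) valuation of Zeng et al. (2026) was designed for both purposes. We ask how good a purchase any such scores can guarantee. We use the quadratic gradient-matching utility with nonnegative training weights and a budget of $k\ge2$ datasets. The $N$ dataset gradients have unit norm, and their Gram matrix has smallest eigenvalue at least $\mu\in(0,1)$. In this model, a deterministic valuation is uniformly estimable from previews exactly when it is continuous.

We first show that, for $N\ge4k$ and a fixed tie-breaking order, buying the top $k$ datasets of a continuous valuation guarantees at best the fraction $\mu/(k-(k-1)\mu)$ of the optimal utility. Plain gradient alignment attains this fraction, while the guarantee of $\ell_1$-constrained KMM is zero for large $N$. We then give a convex valuation whose guarantee, in expectation, comes arbitrarily close to $\mu$ when datasets are sampled instead of ranked. This is asymptotically optimal for even $k$. If $N\ge(4k/(\varepsilon\mu))^{13p}$, no continuous valuation with $p$ scores per dataset guarantees more than $(1+\varepsilon)\mu$, whatever randomized rule turns the scores into a purchase. For odd $k$ this bound is larger by the factor $k/(k-1)$.

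## 1 Introduction

Post-training data is often sold one dataset at a time. A buyer with a target task inspects a short preview of each candidate, computes a score for it, and purchases the $k$ best. The simplest score is the alignment between a dataset's gradient and the target gradient. It overlooks interactions, so it can spend the whole budget on near copies of one dataset.

Zeng et al. (2026) address this with KMM, a convex program that scores all candidates jointly. They report gains over alignment and prove that the scores can be estimated from $m$ examples per dataset with error $\widetilde O(kN/(\mu\sqrt m))$. They do not bound the utility of the resulting purchase.

One might hope that a better regularizer, or a different scoring formula altogether, would keep the estimation guarantee and provably improve on alignment. We show that under top-$k$ selection it cannot, once there are $4k$ candidates. Any uniform estimation guarantee forces the scores to be continuous, and continuity alone is an obstruction. Improvement must come from the rule that turns scores into a purchase, and we determine how much such a rule can give.

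**Table 1.** Worst-case fraction of the optimal utility in the model of Sec. 2, where $\Lambda=k-(k-1)\mu$.

| Valuation | Decision rule | Fraction | Condition |
|---|---|---|---|
| Constrained KMM | top-$k$ | $0$ | $N>k+k/(1-\mu)^2$ |
| Gradient alignment | top-$k$ | $\ge\mu/\Lambda$ | none |
| Any continuous valuation | top-$k$, fixed tie order | $\le\mu/\Lambda$ | $N\ge4k$ |
| Program (4) | sampling | $\ge\mu/(1+\mu-\nu)$ | any $\nu\in[0,\mu)$ |
| Any continuous valuation, $p$ scores per dataset | any, possibly randomized | $\le(1+\varepsilon)\mu$ | $k$ even, $N\ge(4k/(\varepsilon\mu))^{13p}$ |

**Contributions.** (1) We find the exact worst-case guarantee of continuous valuation with top-$k$ selection for $N\ge4k$. The bound assumes no symmetry, linearity or convexity, and it extends to tuning among several valuations and to random tie-breaking when $N$ is larger. (2) For nonnegatively correlated gradients, we find the exact guarantee for $N\ge k^2$ and give a score with guarantee $k/N$ for smaller markets. (3) We give a convex valuation and a sampling rule that improve the guarantee by a factor approaching $\Lambda$. (4) Using the topological Tverberg theorem, we prove that this is asymptotically optimal for even $k$ among all decision rules, even with $c\log N$ continuous scores per dataset for a small constant $c$ depending on $k$, $\mu$ and the tolerance.

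## 2 Problem Setup

Let $g_{\rm tar}$ be the target gradient and $g_1,\dots,g_N$ the auxiliary dataset gradients. All have unit norm, which corresponds to the cosine normalization in the experiments of Zeng et al. Put $K_{ij}=\langle g_i,g_j\rangle$ and $\beta_i=\langle g_i,g_{\rm tar}\rangle$. Throughout, $2\le k\le N$, $0<\mu<1$, and $\Lambda=k-(k-1)\mu$. The set of **instances** is
$$\mathcal I_\mu=\{(K,\beta):\ K_{ii}=1,\ K\succeq\mu I,\ K\succeq\beta\beta^\top\}.$$
The last condition says that a unit target with alignments $\beta$ exists. We write $\mathcal I_\mu^+$ for the instances with all $K_{ij}\ge0$. In these, datasets can overlap but cannot cancel.

### 2.1 Modeling Assumptions

**Utility of a purchase.** The utility of a set $S$ of datasets is
$$u(S)=\max_{a\ge0,\ {\rm supp}(a)\subseteq S}\big\{2\beta^\top a-a^\top Ka\big\}=1-\min_{a\ge0,\ {\rm supp}(a)\subseteq S}\Big\|g_{\rm tar}-\sum_i a_ig_i\Big\|_2^2. \tag{1}$$
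Up to a constant factor, this is the isotropic second-order utility from which KMM is derived, with the step size and mixture weights optimized after purchase. Let ${\rm OPT}=\max_{|S|\le k}u(S)$. We often use the following consequence of completing the square:
$$a^\top Ka\ge\sigma\|a\|_2^2\ \text{ for all } a\ge0 \text{ supported on } S\quad\Longrightarrow\quad u(S)\le\|(\beta_S)_+\|_2^2/\sigma. \tag{2}$$

**Valuations and decision rules.** A *valuation* is a deterministic map $w$ from instances to $\mathbb R^N$. A *$p$-score valuation* maps to $\mathbb R^{pN}$. It sees the whole instance and may depend on $k$ and $\mu$. A *decision rule* is an arbitrary map from score vectors to distributions over sets of at most $k$ datasets. The **ratio** of the pair is the infimum of $\mathbb E\,u(S)/{\rm OPT}$ over instances with ${\rm OPT}>0$.

The *top-$k$ rule* buys the $k$ highest scores and breaks ties by a fixed priority order, which we take to be the index order. Dropping nonpositive scores or using a shorter prefix cannot increase (1), so our lower bounds cover those variants.

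**Estimation from previews.** Fix $C>1$. The buyer knows $g_{\rm tar}$ and sees $m$ independent per-example gradients from each dataset. Those of dataset $i$ have mean $g_i$ and norm at most $C$. A valuation is *estimable* if for every $\varepsilon>0$ there are a preview size $m$ and an estimator $\hat w$ such that $\|\hat w-w\|_2\le\varepsilon$ with probability at least $2/3$, for all instances and all such preview distributions. Theorem 3.1 of Zeng et al. implies that KMM is estimable.

**Proposition 2.1.** *A $p$-score valuation on $\mathcal I_\mu$ or $\mathcal I_\mu^+$ is estimable if and only if it is continuous.*

The proof is in App. A. Without continuity the problem is trivial, since the indicator of an optimal set has ratio $1$. None of our lower bounds restricts computation.

## 3 Methodology

### 3.1 Gradient Alignment and KMM under Top-$k$ Selection

The baseline $w=\beta$ has a guarantee. The argument is that of Das and Kempe (2011) for their oblivious algorithm, adapted to nonnegative weights.

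**Proposition 3.1.** *Gradient alignment with the top-$k$ rule has ratio at least $\mu/\Lambda$ on $\mathcal I_\mu$ and at least $1/\Lambda$ on $\mathcal I_\mu^+$.*

*Proof.* Let $A$ be the selected set and $B=\|(\beta_A)_+\|_2^2$. By (2), ${\rm OPT}\le B/\mu$. On $\mathcal I_\mu^+$ we can take $\sigma=1$ in (2), so ${\rm OPT}\le B$. The matrix $K_{AA}$ has trace $k$ and eigenvalues at least $\mu$, so its largest eigenvalue is at most $\Lambda$. The weights $a=(\beta_A)_+/\Lambda$ therefore give $u(A)\ge B/\Lambda$. ∎

KMM instead takes the minimizer of $\frac12w^\top Kw-\lambda\beta^\top w$ over an $\ell_1$ ball. It has no such guarantee.

**Example (KMM has ratio zero).** Fix any $\lambda>0$ and any positive radius, and suppose that $n=N-k>k/(1-\mu)^2$. Split the datasets into a set $A$ of size $k$ and a set $B$ of size $n$. Let $K_{ij}=-(1-\mu)/\sqrt{kn}$ between $A$ and $B$, let all other off-diagonal entries vanish, and let $\beta=b\mathbf 1_B$. The smallest eigenvalue of $K$ is $\mu$.

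For small $b>0$, this is an instance and the $\ell_1$ constraint is slack. Solving $Kw=\lambda\beta$ gives a common score $w_B=\lambda b/(1-(1-\mu)^2)$ on $B$ and the larger score $(1-\mu)\sqrt{n/k}\,w_B$ on $A$. KMM therefore buys $A$, with no tie at the cutoff. But $u(A)=0$, while ${\rm OPT}\ge kb^2$.

### 3.2 The Limit of Top-$k$ Selection

The example could be blamed on the particular program. The next theorem applies to every continuous replacement. It also lets the buyer try $r$ valuations and keep the best purchase, as in hyperparameter tuning.

**Theorem 3.2 (Alignment is optimal for top-$k$ selection).** *Let $w^1,\dots,w^r$ be continuous valuations on $\mathcal I_\mu$, and let $N\ge3r(k-1)+k$. There is an instance with ${\rm OPT}>0$ on which the top-$k$ set $S$ of every $w^\ell$ satisfies*
$$u(S)\le\frac{\mu}{k-(k-1)\mu}\,{\rm OPT}.$$
*In particular, for $N\ge4k$ the best ratio of a continuous valuation with the top-$k$ rule is exactly $\mu/\Lambda$.*

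*If $r=1$ and the priority order is drawn from any distribution independent of the instance, the ratio is at most $\mu/\Lambda+O(k^{3/2}/\sqrt N)$.*

**Remark.** A symmetric valuation gives equal scores to interchangeable datasets, so it buys them together. An asymmetric valuation could try to promote a few representatives of each group. The proof (App. C) lets the quality of every dataset vary continuously. Brouwer's theorem then gives an instance on which every dataset promoted in this way is worthless.

In the hard instances, a uniform mixture already achieves the benchmark that we use. The bound therefore also holds when all mixtures are uniform and only the step size is tuned. For a suitable fixed $\lambda$, the binary objective $\lambda\beta^\top\mathbf 1_S-\frac12\mathbf 1_S^\top K\mathbf 1_S$ of Zeng et al. is even nonpositive on every subset of the purchase, although its optimum is positive.

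Theorem 3.2 uses gradients that cancel. If the only interaction is overlap, the same phenomenon sets in at $N=k^2$.

**Theorem 3.3 (Nonnegative correlations).** *Consider continuous valuations on $\mathcal I_\mu^+$ with the top-$k$ rule.*

1. *If $N\ge k^2$, the best ratio is exactly $1/\Lambda$.*
2. *If $k\le N\le k^2$, the best ratio lies between $k/N$ and $3k/((1-\mu)N)$. The ratio $k/N$ is guaranteed by the scores $w_i=\beta_i\bar a_i$, where $\bar a$ maximizes $2\beta^\top a-a^\top Ka$ over $a\ge0$.*

The score in part 2 is a nonnegative version of Pratt's (1987) importance measure.

### 3.3 Convex Valuation with Sampling

We now keep the scores continuous and change the decision rule. Define
$$\Omega(a)=\min\Big\{\sum_i a_i^2/\pi_i:\ \pi\in[0,1]^N,\ \sum_i\pi_i=k\Big\}, \tag{3}$$
with $0/0=0$. This is the squared $k$-support norm (Argyriou et al., 2012). For a parameter $\nu\in[0,\mu)$, our valuation is
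$$w=\arg\min_{a\ge0}\ a^\top(K-\nu I)a+\Omega(a)-2\beta^\top a. \tag{4}$$

The decision rule has three steps.

1. Compute a minimizer $\pi$ of (3) at $a=w$.
2. Choose a rank-$k$ orthogonal projection $P$ with diagonal $\pi$.
3. Buy the $k$-element set $S$ with probability $\det P_{SS}$.

When no score exceeds $\|w\|_1/k$, we have $\Omega(w)=\|w\|_1^2/k$, and each dataset is bought with probability proportional to its score. Thus (4) is a close relative of KMM.

**Theorem 3.4 (Sampling guarantee).** *The valuation (4) is continuous. With the rule above, its ratio is at least $\mu/(1+\mu-\nu)$ on $\mathcal I_\mu$ and at least $1/(2-\nu)$ on $\mathcal I_\mu^+$.*

**Remark.** The first bound tends to $\mu$ as $\nu\uparrow\mu$, and the budget is never exceeded. The term $\Omega$ pays in advance for the variance of sampling. The proof is in App. D.

### 3.4 The Limit of Every Decision Rule

A more elaborate rule might read the scores as a code for the interactions, and a market might publish several scores per dataset. Our last result shows that neither helps in large markets.

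**Theorem 3.5 (Optimality among all decision rules).** *Let $\varepsilon\in(0,1]$, let $p\ge1$ be an integer, and let $N\ge(4k/(\varepsilon\mu))^{13p}$. Every continuous $p$-score valuation on $\mathcal I_\mu$, with any decision rule, has ratio at most*
$$(1+\varepsilon)\,\frac{k}{2\lfloor k/2\rfloor}\,\mu .$$

**Remark.** For even $k$ and fixed $p$, Theorems 3.4 and 3.5 show that the best ratio tends to exactly $\mu$ as $N\to\infty$. The conclusion persists for $p=o(\log N)$. The rule need not be continuous or respect the order of the scores, so tie-breaking plays no role here.

The proof (App. E) finds many instances with identical scores. Each contains a valuable collection of complementary pairs, but no pair is complementary in more than a few of them.

## 4 Related Work

**Limits of Data Values for Selection.** Wang et al. (2024) show that different utilities can share a Shapley vector, so tests based on it can be no better than guessing. They build on the impossibility results of Bilodeau et al. (2024) for feature attribution. Chi et al. (2026) bound the loss of semivalues in terms of submodular curvature. Bai and Zhi (2026) show that top-$k$ selection by per-point values under-covers modes in a latent-mode model. Kleinberg and Raghu (2015) prove impossibility results for scores computed from each item alone. Xu et al. (2012) show that discarding redundant features conflicts with algorithmic stability.

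Our bounds apply to every continuous function of the full instance, hold within the gradient-matching model, and come with matching algorithms. To our knowledge, neither optimal constant was previously known, and no earlier bound for dataset valuation covers arbitrary continuous scores with arbitrary decision rules.

**Sparse Approximation.** Das and Kempe (2011) analyze selection by correlation. They also prove a $1-e^{-\mu}$ guarantee for greedy selection with unrestricted weights, whose output is discontinuous in the instance. Theorem 3.4 combines known ingredients: Maurey's sampling argument (Pisier, 1981), Boolean relaxation with randomized rounding (Pilanci et al., 2015), and determinantal sampling with prescribed inclusion probabilities (Loonis and Mary, 2019). Its role here is to match Theorem 3.5.

**Topological Lower Bounds.** The Borsuk–Ulam theorem limits continuous encodings in approximation theory (DeVore et al., 1989) and replicable algorithms in learning theory (Chase et al., 2024). Theorem 3.5 follows the same idea of finding indistinguishable inputs. It needs many such inputs in order to defeat randomized rules. We obtain them from the theorem of Bárány et al. (1981) and the constraint method of Blagojević et al. (2014).

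## 5 Conclusion

In the gradient-matching model with at least $4k$ candidates, estimable scores with top-$k$ selection cannot improve on the worst-case guarantee of gradient alignment. Sampling from a convex valuation gains a factor approaching $k-(k-1)\mu$. For even $k$ and large markets, no decision rule gains more.

These are worst-case statements about deterministic valuations and a quadratic surrogate. The hard instances depend on the valuation and may be rare, so the results do not contradict the empirical gains of KMM. We have not run experiments or optimized the thresholds on $N$. We leave open the exact constant for arbitrary rules when $k$ is odd, and the number of continuous scores per dataset needed for a near-optimal purchase.

## Impact Statement

This work is theoretical. It suggests that an accuracy guarantee for dataset scores should not be presented to buyers as a guarantee on what they purchase.

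## References

- Argyriou, A., Foygel, R., and Srebro, N. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.
- Bai, Y. and Zhi, W. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.
- Bárány, I., Shlosman, S. B., and Szűcs, A. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 23, 1981.
- Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. Impossibility theorems for feature attribution. *PNAS*, 121, 2024.
- Blagojević, P. V. M., Frick, F., and Ziegler, G. M. Tverberg plus constraints. *Bull. London Math. Soc.*, 46, 2014.
- Chase, Z., Chornomaz, B., Moran, S., and Yehudayoff, A. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.
- Chi, H., Wu, Q., Zhou, Z., Light, J., Dodwell, E., and Ma, Y. Unifying and optimizing data values for selection via sequential decision-making. *ICML*, 2026.
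- Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- DeVore, R. A., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.
- Horn, A. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76, 1954.
- Kleinberg, J. and Raghu, M. Team performance with test scores. *EC*, 2015.
- Loonis, V. and Mary, X. Determinantal sampling designs. *J. Statist. Plann. Inference*, 199, 2019.
- Lyons, R. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.
- Pilanci, M., Wainwright, M. J., and El Ghaoui, L. Sparse learning via Boolean relaxations. *Math. Program.*, 151, 2015.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Pratt, J. W. Dividing the indivisible: Using simple symmetry to partition variance explained. *Second International Tampere Conference in Statistics*, 1987.
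- Wang, J. T., Yang, T., Zou, J., Kwon, Y., and Jia, R. Rethinking Data Shapley for data selection tasks: Misleads and merits. *ICML*, 2024.
- Xu, H., Caramanis, C., and Mannor, S. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE TPAMI*, 34, 2012.
- Zeng, S., Jung, C., Li, R., Kang, Z., Li, M., Noorshams, N., Wang, Z., Peng, F., Zhao, H., and Feng, X. Convex dataset valuation for post-training. *ICML*, 2026. arXiv:2605.16704.

---

## A Estimability and Continuity

*Proof of Proposition 2.1.* Every instance is realized in $\mathbb R^{1+N}$ by
$$g_{\rm tar}=(1,0),\qquad g_i=\big(\beta_i,\ (K-\beta\beta^\top)^{1/2}e_i\big).$$
These vectors depend continuously on $(K,\beta)$, and the target is fixed.

Suppose that $w$ is estimable. Fix $\varepsilon$ and the corresponding $m$, and put $\tau=1/(4Nm)$. Consider two instances, with scores $w$ and $w'$, whose realizations satisfy $\|g_i-g_i'\|_2\le(C-1)\tau$ for all $i$.

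In the first instance, let every preview of dataset $i$ equal $g_i$. In the second, let it equal $g_i$ with probability $1-\tau$ and $g_i+(g_i'-g_i)/\tau$ otherwise. Both choices have the correct means and norms at most $C$. The two laws of the full preview differ in total variation by at most $Nm\tau=1/4$.

Under the first law, $\hat w$ is within $\varepsilon$ of $w$ with probability at least $2/3$. It is within $\varepsilon$ of $w'$ with probability at least $2/3-1/4>1/3$. The two events intersect, so $\|w-w'\|_2\le2\varepsilon$. Hence $w$ is continuous.

Conversely, the instance class is compact and convex, so a continuous $w$ is uniformly continuous. The preview means satisfy $\mathbb E\|\hat g_i-g_i\|_2^2\le C^2/m$. Projecting the empirical pair $(\hat K,\hat\beta)$ onto the class and applying $w$ gives the required estimator. ∎

The same realization extends our lower bounds to continuous valuations that use the gradient vectors themselves.

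## B The Hard Instances

All lower bounds use one family. Give each dataset a *loading* $y_i$, a Euclidean vector of norm at most $1$. Put $b=\sqrt{\mu/N}$, and define the instance $I(y)$ by
$$K_{ii}=1,\qquad K_{ij}=(1-\mu)\langle y_i,y_j\rangle\quad(i\ne j),\qquad\beta_i=b\|y_i\|_2 .$$
For every $a$,
$$a^\top Ka\ \ge\ (1-\mu)\Big\|\sum_ia_iy_i\Big\|_2^2+\mu\|a\|_2^2, \tag{5}$$
with equality if all loadings on the support of $a$ are unit vectors. Since $\|\beta\|_2^2\le\mu$, we have $I(y)\in\mathcal I_\mu$. The instance depends continuously on $y$.

**Lemma B.1.** *Let $|S|\le k$.*

*(a) If $S$ consists of $n\ge1$ datasets with unit loadings, then*
$$u(S)\ge\frac{b^2n^2}{\mu n+(1-\mu)\|\sum_{i\in S}y_i\|_2^2}.$$

*(b) If all loadings in $S$ are nonnegative multiples of one unit vector, then $u(S)\le b^2k/\Lambda$.*

*(c) If each loading in $S$ is a nonnegative multiple of one of $t$ orthonormal vectors, then $u(S)\le b^2t/(1-\mu)$.*

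*Proof.* For (a), take $a=\alpha\mathbf 1_S$, use equality in (5), and optimize $\alpha$.

For (b), put $s=\sum_ia_i\|y_i\|_2$. Then $\beta^\top a=bs$ and $\|a\|_2^2\ge s^2/k$. By (5), $a^\top Ka\ge(1-\mu+\mu/k)s^2=\Lambda s^2/k$. Maximizing $2bs-\Lambda s^2/k$ proves the claim.

For (c), split $s$ into its parts $s_1,\dots,s_t$ along the $t$ directions. By (5), the objective in (1) is at most $\sum_c\big(2bs_c-(1-\mu)s_c^2\big)\le b^2t/(1-\mu)$. ∎

## C Bounds for Top-$k$ Selection

**Proof Sketch.** We divide the datasets into groups, each with its own direction, and give dataset $i$ a strength $x_i\in[0,1]$. A fixed point places all strength on datasets that are not strictly ahead of their group. A valuation can then reach a useful dataset only by ranking many members of its group at least as high.

Fix disjoint groups $C_1,\dots,C_G\subseteq[N]$, unit vectors $v_1,\dots,v_G$, and positive integer quotas $h_1,\dots,h_G$. For $x\in[0,1]^N$, let $y_i=x_iv_c$ if $i\in C_c$, and let $y_i=0$ outside the groups. Write $w^\ell(x)$ for the scores of $I(y)$. Call a group member *active* if $x_i>0$.

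**Lemma C.1 (Fixed point).** *Let $w^1,\dots,w^r$ be continuous, and let $j_c\ge1$ be integers with $|C_c|\ge r(j_c-1)+h_c$. There is an $x$ such that, for every group $C_c$:*

1. *at least $h_c$ members have $x_i=1$;*
2. *for every active $i\in C_c$ and every $\ell$, at least $j_c$ members of $C_c$ have $w^\ell$-score at least $w_i^\ell(x)$.*

*Proof.* Let $Z$ be the product over groups of the polytopes $\{z\in[0,1]^{C_c}:\sum_iz_i=h_c\}$. For $z\in Z$, put $x_i(z)=\min\{1,Nz_i\}$, and put $x_i(z)=0$ outside the groups. Within a group, the coordinates below $1/N$ sum to less than $1$. So at least $h_c$ coordinates are at least $1/N$, and property 1 holds for every $z$.

Let $\theta_c^\ell(z)$ be the $j_c$-th largest score of $w^\ell(x(z))$ within $C_c$. For $i\in C_c$, define
$$f_i(z)=\sum_{\ell=1}^r\big(w_i^\ell(x(z))-\theta_c^\ell(z)\big)_+ .$$
This function is continuous and nonnegative. It is positive for at most $r(j_c-1)$ members of $C_c$, so it vanishes for at least $h_c$ members. Therefore $\min_{z'\in Z}\langle f(z),z'\rangle=0$ for every $z$.

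Let $\Pi_Z$ be Euclidean projection onto $Z$. By Brouwer's theorem, the map $z\mapsto\Pi_Z(z-f(z))$ has a fixed point $z$. The optimality condition for the projection gives $\langle f(z),z'-z\rangle\ge0$ for all $z'\in Z$. Hence $\langle f(z),z\rangle=0$. Every active $i$ thus has $f_i(z)=0$, which is property 2. ∎

**Lemma C.2 (Few groups are reached).** *Suppose that the groups are intervals in the priority order and that all $j_c$ equal $j$. At the point $x$ of Lemma C.1, each top-$k$ set contains active members of at most $\lceil k/j\rceil$ groups.*

*Proof.* Fix $\ell$. Suppose that $t\ge1$ groups have a selected active member, and choose one such member from each. Let $i'$ be the lowest ranked of those chosen, and let $i\in C_c$ be another.

At least $j$ members of $C_c$ score at least $w_i^\ell$. If $w_i^\ell>w_{i'}^\ell$, they all rank ahead of $i'$. If $w_i^\ell=w_{i'}^\ell$, then $i$ precedes $i'$ in priority, and so does all of $C_c$. Again these $j$ members rank ahead of $i'$. Since $i'$ is selected, $(t-1)j+1\le k$. ∎

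*Proof of Theorem 3.2.* We choose quotas with $\sum_ch_c=k$ and directions with $\sum_ch_cv_c=0$.

- For even $k$, take two groups with $h_1=h_2=k/2$ and $v_2=-v_1$.
- For odd $k$, take three groups with $h_1=h_2=(k-1)/2$, $h_3=1$, and
$$v_{1,2}=\Big(-\tfrac1{k-1},\ \pm\sqrt{1-\tfrac1{(k-1)^2}}\Big),\qquad v_3=(1,0).$$

Let the groups be consecutive intervals of sizes $r(k-1)+h_c$. They fit because $N\ge3r(k-1)+k$. Apply Lemma C.1 with $j_c=k$.

Choosing $h_c$ members of full strength from each group gives $k$ unit loadings that sum to zero. By Lemma B.1(a), ${\rm OPT}\ge b^2k/\mu$. By Lemma C.2, each top-$k$ set has active members in at most one group. Its utility is at most $b^2k/\Lambda$ by Lemma B.1(b). This proves the bound, and Proposition 3.1 shows that it is attained.

*Random priority.* We may assume $N\ge64k$, since otherwise the claim is trivial. Keep the quotas and directions, and use group sizes $n_1=2k$, $n_2=\lceil\sqrt{kN}\rceil$ and, for odd $k$, $n_3=\lceil N/2\rceil$. Let $E$ be the event that, for all $c<c'$, the first $2k$ members of $C_c\cup C_{c'}$ in priority order belong to $C_{c'}$.

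If the groups are placed uniformly at random, a union bound gives
$$\Pr(E\text{ fails})\le\sum_{c<c'}2k\,n_c/n_{c'}=O(k^{3/2}/\sqrt N).$$
Fix a placement for which this bound holds over the random priority alone. Apply Lemma C.1 with $r=1$ and $j_c=n_c-h_c+1\ge k$. The resulting instance does not depend on the realized priority. Fewer than $k$ members of a group score below any of its active members.

Suppose that $E$ holds and that active datasets $i\in C_c$ and $i'\in C_{c'}$, with $c<c'$, are both selected. If $w_i>w_{i'}$, at least $k$ members of $C_c$ rank ahead of $i'$. If $w_i\le w_{i'}$, at least $k$ of the first $2k$ members of $C_{c'}$ score at least $w_i$, and they all precede $i$ in priority. Both cases are contradictions. So $u(S)\le(\mu/\Lambda)\,{\rm OPT}$ on $E$, and $u(S)\le{\rm OPT}$ always. ∎

For the fixed-step claim in the remark after Theorem 3.2, take $\lambda=1/(2b)$. Correlations within the purchase are nonnegative, so each of its subsets $T$ has $\frac12\mathbf 1_T^\top K\mathbf 1_T\ge|T|/2\ge\lambda\beta^\top\mathbf 1_T$. The set with loadings summing to zero has objective value $k(1-\mu)/2>0$.

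*Proof of Theorem 3.3.* Put $n=\min\{k,\lfloor N/k\rfloor\}$. Take $k$ consecutive groups of size $n$, with orthonormal directions and quotas $h_c=1$. All resulting instances lie in $\mathcal I_\mu^+$. Apply Lemma C.1 with $r=1$ and $j_c=n$. Lemma B.1(a) gives ${\rm OPT}\ge b^2k$.

If $N\ge k^2$, then $n=k$. Lemmas C.2 and B.1(b) bound the ratio by $1/\Lambda$, which Proposition 3.1 attains.

If $N\le k^2$, Lemmas C.2 and B.1(c) bound the ratio by
$$\frac{\lceil k/n\rceil}{(1-\mu)k}\le\frac1{1-\mu}\Big(\frac1n+\frac1k\Big)\le\frac{3k}{(1-\mu)N}.$$

It remains to analyze $w_i=\beta_i\bar a_i$. The maximizer $\bar a$ is unique and continuous by strong concavity. Complementary slackness gives $w_i=\bar a_i(K\bar a)_i\ge0$, so $\sum_iw_i=u([N])\ge{\rm OPT}$.

Let $S$ be the top-$k$ set, and let $\bar a_S$ be $\bar a$ with the entries outside $S$ set to zero. Since $K$ has nonnegative entries, $\bar a_S^\top K\bar a_S\le\bar a_S^\top K\bar a=\sum_{i\in S}w_i$. Using $\bar a_S$ in (1) gives $u(S)\ge\sum_{i\in S}w_i\ge(k/N)\,{\rm OPT}$. ∎

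## D The Sampling Guarantee

We use two standard facts.

- Every $\pi\in[0,1]^N$ with sum $k$ is the diagonal of a real rank-$k$ orthogonal projection $P$ (Horn, 1954).
- The numbers $\det P_{SS}$, for $|S|=k$, form a probability distribution with $\Pr(T\subseteq S)=\det P_{TT}$ for every $T$ (Lyons, 2003).

*Proof of Theorem 3.4.* The function $\Omega$ is a partial minimum of a jointly convex function, so it is convex. It is finite and homogeneous of degree two, and it equals $\|a\|_2^2$ when $a$ has at most $k$ nonzero entries. Put $Q=K-\nu I\succeq(\mu-\nu)I$.

*Continuity.* Program (4) is strongly convex. Let $w$ and $w'$ solve it for $(K,\beta)$ and $(K',\beta')$. Adding the two first-order optimality conditions gives
$$(\mu-\nu)\|w-w'\|_2\le\|(K-K')w'\|_2+\|\beta-\beta'\|_2 ,$$
which proves continuity.

*Sampling.* Let $\hat a_i=w_i\mathbf 1[i\in S]/\pi_i$. If $\pi_i=0$, then $w_i=0$ and we set $\hat a_i=0$. These weights are feasible in (1), with $\mathbb E\hat a=w$ and $\mathbb E\|\hat a\|_2^2=\Omega(w)$. Writing $\circ$ for the entrywise product,
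$$\mathbb E[\mathbf 1_S\mathbf 1_S^\top]=\pi\pi^\top+{\rm diag}(\pi)-P\circ P\ \preceq\ \pi\pi^\top+{\rm diag}(\pi),$$
because $P\circ P\succeq0$ by the Schur product theorem. The matrix $Q$ is positive semidefinite with diagonal $1-\nu$. Therefore
$$\mathbb E[\hat a^\top K\hat a]=\mathbb E[\hat a^\top Q\hat a]+\nu\Omega(w)\le w^\top Qw+\Omega(w).$$
By the definition of $w$,
$$\mathbb E\,u(S)\ge\max_{a\ge0}\big\{2\beta^\top a-a^\top Qa-\Omega(a)\big\}. \tag{6}$$

*Comparison with the optimum.* Let $a^*$ be optimal weights for an optimal set. Optimality under rescaling gives $\beta^\top a^*=a^{*\top}Ka^*={\rm OPT}$. Also $\|a^*\|_2^2\le{\rm OPT}/\sigma$, where $\sigma=\mu$ on $\mathcal I_\mu$ and $\sigma=1$ on $\mathcal I_\mu^+$. Hence
$$a^{*\top}Qa^*+\Omega(a^*)={\rm OPT}+(1-\nu)\|a^*\|_2^2\le D\cdot{\rm OPT},\qquad D=1+\frac{1-\nu}{\sigma}.$$
Taking $a=a^*/D$ in (6) gives $\mathbb E\,u(S)\ge{\rm OPT}/D$. The two values of $\sigma$ give the two stated bounds. ∎

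## E The Bound for Arbitrary Decision Rules

**Proof Sketch.** *Reference* datasets have fixed loadings that cover the sparse directions of the negative orthant. *Free* datasets have loadings that move in the positive orthant. A free dataset is very valuable together with the reference dataset opposite to it. We find many instances with the same scores in which each free dataset takes mutually orthogonal loadings. Bessel's inequality then shows that any fixed purchase has almost no cancellation on average.

**Lemma E.1 (Topological Tverberg theorem; Bárány et al., 1981).** *Let $R$ be prime, and let $\Delta$ be a simplex of dimension at least $(R-1)(n+1)$. Every continuous map $\Delta\to\mathbb R^n$ takes the same value at $R$ points that lie in pairwise disjoint faces.*

*Proof of Theorem 3.5.*

**Step 1: Parameters.** Put
$$M=\frac{k}{\varepsilon\mu},\qquad h=\lfloor k/2\rfloor,\qquad s=4p .$$
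Then $M\ge k\ge2$ and $N\ge(4M)^{13p}$. By Bertrand's postulate, there is a prime $R$ with $M^2+1\le R\le3M^2$. Put $q=R(s+1)-1$. Note that $kq+1\le15pM^3\le N$.

Consider the nonnegative unit vectors in $\mathbb R^q$ with at most $s$ nonzero entries. Let $\mathcal N$ be a $(1/M)$-net of this set, chosen from within the set. The volumetric bound, applied to each support, lets us take
$$|\mathcal N|\le\binom qs(3M)^s\le(11RM)^s\le(4M)^{12p}.$$
For each $v\in\mathcal N$, create $h$ reference datasets with loading $-v$. These number at most $N/2$. The remaining $F\ge N/2$ datasets are free.

**Step 2: A simplex of instances.** Let
$$\Delta=\Big\{z=(z_1,\dots,z_F)\in(\mathbb R^q_{\ge0})^F:\ \|z\|_1=1\Big\}.$$
We call $z_i$ the $i$-th block of $z$. Let $L$ be a $kq\times Fq$ Vandermonde matrix with distinct nodes, so that any $kq$ of its columns are independent.

A nonzero $d\in\ker L$ has more than $k$ nonzero blocks, and in particular at least $2h$. By compactness, there is a $\tau>0$ with the following property:
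$$Ld=0\ \text{ and }\ \|d\|_1=2\quad\Longrightarrow\quad\text{at least }2h\text{ blocks have }\|d_i\|_2\ge2\tau. \tag{7}$$

For $z\in\Delta$, give free dataset $i$ the loading
$$y_i(z)=\frac{z_i}{\max\{\|z_i\|_2,\tau\}} .$$
Together with the reference loadings, this defines an instance $I(z)\in\mathcal I_\mu$ that depends continuously on $z$.

**Step 3: Instances with equal scores.** Let $\phi_i(z)$ be the $(s+1)$-th largest entry of $z_i$. Consider the continuous map
$$z\longmapsto\big(w(I(z)),\ \phi_1(z),\dots,\phi_F(z),\ Lz\big)\in\mathbb R^n,\qquad n=pN+F+kq .$$
We have $Fq=FRs+(R-1)F$ and $FRs\ge2RpN\ge R(pN+kq+1)$. Hence $\dim\Delta=Fq-1\ge(R-1)(n+1)$.

Lemma E.1 gives points $z^1,\dots,z^R$ with pairwise disjoint supports and the same image. Their instances have the same scores, so the decision rule uses the same distribution over purchases on all of them.

**Step 4: The optimum is large.** Fix a block $i$. The vectors $z_i^1,\dots,z_i^R$ have disjoint supports within $q<R(s+1)$ coordinates. One of them therefore has at most $s$ nonzero entries, and $\phi_i$ vanishes at that point. Since $\phi_i$ agrees at all $R$ points, every $z_i^\ell$ has at most $s$ nonzero entries.

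Call $z^\ell$ *spread* if at least $h$ of its blocks have Euclidean norm at least $\tau$. For $\ell\ne\ell'$, the difference $z^\ell-z^{\ell'}$ lies in $\ker L$ and has $\ell_1$ norm $2$. By (7) and the triangle inequality, at least one of the two points is spread. So at most one of the $R$ points is not spread, and we may assume that $z^1,\dots,z^{R-1}$ are.

In each of these $R-1$ instances, $h$ free datasets have nonnegative unit loadings with at most $s$ nonzero entries. Pair each with a reference dataset whose loading is within $1/M$ of its negative. The partners can be chosen distinct because each net point has $h$ copies. The resulting $2h\le k$ unit loadings have a sum of norm at most $h/M$. By Lemma B.1(a),
$${\rm OPT}\ge\frac{2hb^2}{\mu+h/(2M^2)}\ge\frac{2hb^2}{\mu(1+\varepsilon/4)} . \tag{8}$$

**Step 5: Every purchase is poor on average.** Fix $S$ with $|S|\le k$, and let $S_f$ and $S_r$ be its free and reference members. Let $\xi_\ell$ be the Frobenius norm of the $S_f\times S_r$ block of $K$ in instance $\ell$.

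For a free dataset $i$, the loadings $y_i(z^\ell)$ have disjoint supports and norms at most $1$. For a reference dataset $j$, Bessel's inequality therefore gives $\sum_\ell\langle y_i(z^\ell),y_j\rangle^2\le1$. Summing over pairs gives $\sum_\ell\xi_\ell^2\le|S_f||S_r|\le k^2/4$. By Cauchy–Schwarz,
$$\frac1{R-1}\sum_{\ell=1}^{R-1}\xi_\ell\le\frac{k}{2\sqrt{R-1}}\le\frac{\varepsilon\mu}2 . \tag{9}$$

The entries of $K$ within $S_f$ and within $S_r$ are nonnegative. For $a\ge0$ supported on $S$, it follows that in instance $\ell$
$$a^\top Ka\ge\|a\|_2^2-2\xi_\ell\|a_{S_f}\|_2\|a_{S_r}\|_2\ge(1-\xi_\ell)\|a\|_2^2 .$$
We also have $a^\top Ka\ge\mu\|a\|_2^2$. By (2), the utility of $S$ in instance $\ell$ satisfies
$$u_\ell(S)\le\frac{b^2k}{\max\{1-\xi_\ell,\mu\}}\le b^2k\Big(1+\frac{\xi_\ell}\mu\Big).$$
The last inequality holds both when $\xi_\ell\le1-\mu$ and when $\xi_\ell>1-\mu$. By (9), the average of $u_\ell(S)$ over the $R-1$ instances is at most $b^2k(1+\varepsilon/2)$.

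**Step 6: Conclusion.** This bound holds for every $S$, so it holds in expectation under the common distribution from Step 3. Some instance $\ell\le R-1$ therefore has $\mathbb E\,u_\ell(S)\le b^2k(1+\varepsilon/2)$. Dividing by (8),
$$\frac{\mathbb E\,u_\ell(S)}{{\rm OPT}}\le\frac{k}{2h}\,\mu\,(1+\varepsilon/4)(1+\varepsilon/2)\le(1+\varepsilon)\,\frac{k}{2\lfloor k/2\rfloor}\,\mu .\qquad∎$$
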